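# CLUSTERING BY INVARIANT ATTENTION: A SHORT PROOF VIA NEAREST POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Invariant Attention averages images after optimizing over their rotations and translations. The paper that introduced it shows that the resulting mean is unique up to transformation and that the iteration clusters nearby images. We give a short proof of both results, with explicit constants. The main step applies Federer's nearest-point inequality three times: projecting two aligned images onto a nearby transformation manifold at least halves their distance. Uniqueness and clustering then follow from the triangle inequality and an elementary bound on the attention weights. The proof takes no derivatives and uses no tangent spaces or geodesics.

## 1 INTRODUCTION

Self-attention replaces each feature by a weighted average of all the features, and repeating this operation tends to form clusters. For images, a plain average is of little use when the same object appears in different poses. The paper *Invariant Attention: Provable Clustering Under Transformations*, cited below as [IA], addresses this by optimizing over transformations in both the weights and the average.

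The main result of [IA], its Theorem 4.1, states that each iteration shrinks every pairwise distance by a constant factor. It requires the images to be close compared with the reach of the transformation manifolds, and the kernel to be wide enough. A companion result, its Theorem 3.1, gives uniqueness of the average. As outlined there, the analysis involves Danskin's theorem, first and second order optimality conditions, and curvature bounds, and each theorem has its own proof.

We show that both theorems follow from a single comparison of chords. Let $\mu$ be a mean, and let $x$ be its nearest point on a data manifold. Then $\mu$ is also the nearest point to $x$ on the manifold of $\mu$. This symmetry forces every transformation to displace $x$ and $\mu$ by almost the same vector. If a second mean $\nu$ projected far from $x$, we could therefore transform $\mu$ to bring it closer to $\nu$. That is impossible once $\mu$ and $\nu$ are aligned.

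Section 2 fixes notation, Sections 3 and 4 state the results, and Section 5 discusses earlier work. Appendix A reproves the classical inequality we need. Appendices B and C prove the theorems, with Lemma B.1 as the key step. Appendix D contains two complements that the proofs do not use.

## 2 FORMULATION: ORBITS, MEANS AND WEIGHTS

### 2.1 TRANSFORMATIONS AND DISTANCES

We use the continuum model of [IA]. Images belong to $H=L^2(\mathbb R^2)$; allowing several channels changes nothing. The group $\mathbb T=\mathrm{SE}(2)$ acts on $H$ by the linear isometries $gv=v\circ g^{-1}$. The transformation manifold, or *orbit*, of $v$ is $S_v=\{gv:g\in\mathbb T\}$. The distance between two orbits is

$$
d(S_a,S_b)=\inf_{g,h\in\mathbb T}\|ga-hb\|=d(a,S_b)=d(b,S_a).\tag{2.1}
$$

It satisfies the triangle inequality. We call $a$ and $b$ *aligned* if $\|a-b\|=d(S_a,S_b)$. By (2.1), this holds exactly when $a$ is a nearest point to $b$ on $S_a$, and exactly when $b$ is a nearest point to $a$ on $S_b$. If $a,b$ are aligned, so are $ga,gb$.

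For data $v_1,\dots,v_n$, write $S_i=S_{v_i}$, $d_{ij}=d(S_i,S_j)$ and $R=\max_{i,j}d_{ij}$.

### 2.2 THE INVARIANT MEAN AND THE ITERATION

Given a probability vector $w$, an *invariant mean* $\mu$ is obtained by minimizing $\sum_iw_i\|x_i-\mu\|^2$ jointly over $\mu\in H$ and $x_i\in S_i$. Such a $\mu$ equals $\sum_iw_ix_i$, and it minimizes the $\mathbb T$-invariant function

$$
\varphi_w(\mu)=\sum_{i=1}^n w_i\,d(\mu,S_i)^2.\tag{2.2}
$$

The RBF kernel with parameter $\beta>0$, maximized over transformations and normalized, gives the weights

$$
W_{ij}=\frac{e^{-\beta d_{ij}^2}}{\sum_l e^{-\beta d_{lj}^2}}.\tag{2.3}
$$

One iteration of Invariant Attention replaces each $v_j$ by an invariant mean with weights $W_{:j}$. A superscript $(p)$ marks quantities after $p$ iterations.

## 3 UNIQUENESS AND STABILITY OF THE INVARIANT MEAN

Uniqueness compares two means with the same weights. Clustering compares two means with nearby weights. We treat the two questions together.

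**Reach and Convex Combinations.** The *reach* of a set $S$ is the supremum of those $r\ge0$ such that every point at distance less than $r$ from $S$ has exactly one nearest point in $S$. The hypotheses of [IA] use the *infimal convex combination reach* $\rho_{\min}=\rho_{\min}(v_1,\dots,v_n)$. This is the infimum of the reach of $S_v$ over convex combinations $v$ of transformed data points.[^1] We need a reach bound only for the finitely many orbits that actually occur, so each theorem also gives this weaker hypothesis.

[^1]: We follow the description in Section 3 of [IA]. The version available to us omits its appendix, including the defining formula (B.9) and the proofs. All we use is that $\rho_{\min}$ is a lower bound for the reach of the orbits of the features and of their means, which is the role it has there.

**Theorem 3.1 (Uniqueness and Stability).** *Let $w,w'$ be probability vectors, and let $\mu,\nu$ minimize $\varphi_w,\varphi_{w'}$ respectively. Suppose that $R\le\rho_{\min}/100$ or, more generally, that $S_1,\dots,S_n$ and $S_\mu$ have reach at least $100R$. Then*

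$$
d(S_\mu,S_\nu)\le 4R\,\|w-w'\|_1.\tag{3.1}
$$

*In particular, if $w=w'$, then $\nu=g\mu$ for some $g\in\mathbb T$.*

The last assertion is Theorem 3.1 of [IA], with $c=1/100$. Appendix B gives the proof.

## 4 INVARIANT ATTENTION CONTRACTS EVERY PAIR

Nearby images have nearby columns in (2.3). Inserting those columns into (3.1) gives the main theorem.

**Theorem 4.1 (Clustering).** *Suppose that $R^{(p)}\le\rho_{\min}/100$ or, more generally, that the orbits $S_i^{(p)}$ and $S_i^{(p+1)}$, $1\le i\le n$, have reach at least $100R^{(p)}$. Then, for all $j,k$,*

$$
d\big(S_j^{(p+1)},S_k^{(p+1)}\big)\le 32\,\beta\,\big(R^{(p)}\big)^2\,d\big(S_j^{(p)},S_k^{(p)}\big).\tag{4.1}
$$

*In particular, if $\beta\,(R^{(p)})^2\le1/64$, every pairwise distance is at least halved.*

This contains Theorem 4.1 of [IA], with

$$
c=\tfrac1{100},\qquad c'=\tfrac1{64},\qquad\varepsilon=\tfrac12,
$$

independently of $n$, $p$ and the images. Maximizing over $j,k$ also gives the cubic rate $R^{(p+1)}\le32\beta\,(R^{(p)})^3$. Appendix C gives the proof.

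## 5 DISCUSSION AND RELATED WORK

The iteration, the uniqueness and contraction statements, and the idea of controlling the reach of the mean's orbit are due to [IA]. We know of no other proof of its theorems. Our contribution is the projection estimate in Lemma B.1 and the resulting route to both theorems.

Without transformations, the iteration is blurring mean shift. Cheng (1995) proved that its diameter contracts, and Carreira-Perpiñán (2006) found cubic convergence for Gaussian populations. Yamasaki & Tanaka (2024) give rates for finite configurations. Geshkovski et al. (2023) study clustering in continuous-time self-attention. Our bound on the weights is a standard softmax estimate.

The invariant mean is a Fréchet mean in an orbit space. The classical uniqueness results of Karcher (1977) and Kendall (1990) concern Riemannian manifolds. Applying them here would first require a manifold structure on the quotient, with bounds on its curvature and injectivity radius. Mixon et al. (2026) study means in orbit spaces, mainly for finite groups, and prove generic uniqueness and certificates of optimality. We use their term "aligned". The fact that a mean is the average of its nearest representatives is well known, and appears in their Theorem 2.1 and in equation (2.5) of [IA].

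Lemma A.1 is due to Federer (1959, Theorem 4.8) in Euclidean space. Poliquin et al. (2000) develop the Hilbert space theory. The proof we include adapts Vlasov's fixed-point argument for Chebyshev sets (see Vlasov, 1973).

**Limitations and Future Work.** Like the theorems of [IA], ours concern a single cluster and exact minimizers. We have not optimized the constants. We also assume a reach bound for the means, and do not derive it from the data orbits alone. If the infimum in $\rho_{\min}$ allows arbitrary weights and arbitrarily distant translates, it degenerates to zero (Appendix D). The weaker hypotheses in our theorems avoid this problem.

## REFERENCES

[IA] *Invariant Attention: Provable Clustering Under Transformations.* Manuscript.

M. Á. Carreira-Perpiñán. Fast nonparametric clustering with Gaussian blurring mean-shift. *ICML*, 2006.

Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE Trans. Pattern Anal. Mach. Intell.*, 17:790–799, 1995.

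H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93:418–491, 1959.

B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. The emergence of clusters in self-attention dynamics. *NeurIPS*, 2023.

H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 30:509–541, 1977.

W. S. Kendall. Probability, convexity, and harmonic maps with small image I. *Proc. London Math. Soc.*, 61:371–406, 1990.

D. G. Mixon, T. Needham, and N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191, 2026.

R. A. Poliquin, R. T. Rockafellar, and L. Thibault. Local differentiability of distance functions. *Trans. Amer. Math. Soc.*, 352:5231–5249, 2000.

J. Schauder. Der Fixpunktsatz in Funktionalräumen. *Studia Math.*, 2:171–180, 1930.

L. P. Vlasov. Approximative properties of sets in normed linear spaces. *Russian Math. Surveys*, 28(6):1–66, 1973.

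R. Yamasaki and T. Tanaka. Convergence analysis of blurring mean shift. arXiv:2402.15146, 2024.

## A BACKGROUND: FEDERER'S INEQUALITY

This appendix is classical. We include it to check that infinite dimension causes no difficulty.

**Compactness.** *Every orbit $S$ is closed, and meets each closed ball of radius less than its reach in a compact set.*

This is clear for $S=\{0\}$, so let $S=S_v$ with $v\ne0$. The map $g\mapsto gv$ is continuous. For any $z\in H$, approximation by compactly supported functions shows that $\langle z,gv\rangle\to0$ as the translation part of $g$ tends to infinity. Hence $\{g:\|z-gv\|\le r\}$ is compact for $r<\|v\|$, and so is its image $S\cap\bar B(z,r)$. In particular, $S$ is closed. Finally, the reach is at most $\|v\|$, because all points of $S$ are nearest to $0$.

**Lemma A.1 (Federer).** *Let $S$ be an orbit of reach at least $\rho\in(0,\infty)$, and let $0<\delta<1$. If $a,b$ lie within $\delta\rho$ of $S$ and have nearest points $x,y\in S$, then*

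$$
\langle b-a,\,y-x\rangle\ge(1-\delta)\|y-x\|^2.
$$

*Proof.* It suffices to prove

$$
\langle a-x,\,y-x\rangle\le\tfrac\delta2\|y-x\|^2,\tag{A.1}
$$

and then add the same inequality with $(a,x)$ and $(b,y)$ exchanged. We may assume $a\ne x$. Put $e=(a-x)/\|a-x\|$, and let $t$ be the largest number in $[\|a-x\|,\rho]$ with $d(x+te,S)=t$. If $t=\rho$, expanding $\|x+\rho e-y\|^2\ge\rho^2$ gives (A.1).

Suppose $t<\rho$, and put $z=x+te$ and $s=(\rho-t)/3$. The nearest-point map $P$ sends $\bar B(z,s)$ into the compact set $S\cap\bar B(z,t+2s)$. By uniqueness of nearest points its graph is closed, so it is continuous. Schauder's theorem (1930) states that a continuous map from a closed ball of a Banach space into a compact subset of that ball has a fixed point. Thus some $q\in\bar B(z,s)$ satisfies

$$
q=z+s\,\frac{z-Pq}{\|z-Pq\|}.
$$

Then $\|q-Pq\|=s+\|z-Pq\|\ge s+t\ge\|q-x\|$, so $Pq=x$. Hence $q=x+(t+s)e$ is at distance $t+s$ from $S$, contradicting the choice of $t$. ∎

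## B PROOF OF THEOREM 3.1

**Lemma B.1 (Projection Halves the Distance of an Aligned Pair).** *Let the orbits $S$ and $S_\mu$ have reach at least $\rho\in(0,\infty)$. Suppose that $\mu,\nu$ are aligned and lie within $\rho/50$ of $S$. Then their nearest points $x,y\in S$ satisfy*

$$
\|y-x\|\le\tfrac12\|\nu-\mu\|.
$$

*Proof.* Choose $g\in\mathbb T$ with $y=gx$, and put

$$
u=\nu-\mu,\qquad z=gx-x,\qquad m=g\mu-\mu,\qquad\lambda=\tfrac{49}{50}.
$$

The points $x,\mu$ are aligned and at distance at most $\rho/50$, and so are $gx,g\mu$. We may therefore apply Lemma A.1 to $(\mu,\nu)$ projected onto $S$, to $(\mu,g\mu)$ projected onto $S$, and to $(x,gx)$ projected onto $S_\mu$. This gives

$$
\langle u,z\rangle\ge\lambda\|z\|^2,\qquad
\langle m,z\rangle\ge\lambda\|z\|^2,\qquad
\langle m,z\rangle\ge\lambda\|m\|^2.
$$

The last two inequalities imply $\lambda\|m\|\le\|z\|$ and

$$
\|z-\lambda m\|^2\le\|z\|^2-\lambda\langle m,z\rangle\le(1-\lambda^2)\|z\|^2\le\tfrac1{25}\|z\|^2.
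$$

Since $\mu,\nu$ are aligned, $\|u\|\le\|\nu-g\mu\|=\|u-m\|$. Thus $\langle u,m\rangle\le\frac12\|m\|^2\le\|z\|^2/(2\lambda^2)$, and

$$
\tfrac25\|z\|^2\le\Big(\lambda-\frac1{2\lambda}\Big)\|z\|^2\le\langle u,\,z-\lambda m\rangle\le\tfrac15\|u\|\,\|z\|.
$$

Hence $\|z\|\le\frac12\|u\|$. ∎

*Proof of Theorem 3.1.* We have $\varphi_w(\mu)\le\varphi_w(v_1)\le R^2$. So $\mu$ is within $R$ of some $S_i$, and hence within $2R$ of every $S_i$. The same holds for $\nu$, and therefore $d(S_\mu,S_\nu)\le4R$. This proves (3.1) if $R=0$.

Suppose $R>0$ and put $\rho=100R$. Under either hypothesis, each $S_i$ has reach at least $\rho$, so $\mu$ has a nearest point $x_i\in S_i$. With $\bar x=\sum_iw_ix_i$,

$$
\varphi_w(\mu)=\sum_iw_i\|x_i-\bar x\|^2+\|\bar x-\mu\|^2\ge\varphi_w(\bar x)+\|\bar x-\mu\|^2.
$$

Minimality forces $\mu=\sum_iw_ix_i$. In particular, $\mu$ is a convex combination of transformed data points, so under either hypothesis $S_\mu$ also has reach at least $\rho$.

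Since $d(\nu,S_\mu)\le4R<\rho$, the point $\nu$ has a nearest point $h\mu$ on $S_\mu$. Replacing $\nu$ by the minimizer $h^{-1}\nu$, we may assume that $\mu,\nu$ are aligned. As above, $\nu=\sum_iw_i'y_i$, where $y_i\in S_i$ is nearest to $\nu$. Because $w$ and $w'$ both sum to one,

$$
\nu-\mu=\sum_iw_i'(y_i-x_i)+\sum_i(w_i'-w_i)(x_i-\mu).
$$

Lemma B.1 applies to every $S_i$, since $2R=\rho/50$. Hence

$$
\|\nu-\mu\|\le\tfrac12\|\nu-\mu\|+2R\,\|w-w'\|_1,
$$

which gives (3.1). If $w=w'$, then $d(\nu,S_\mu)=0$, and $\nu\in S_\mu$ because orbits are closed. ∎

## C PROOF OF THEOREM 4.1

The convex combinations of transformed data points form a convex, $\mathbb T$-invariant set. By induction this set contains every iterate, so the hypothesis on $\rho_{\min}$ implies the more general one.

Drop the superscript $(p)$, fix $j,k$, and put $t=2\beta R\,d_{jk}$. For every $i$,

$$
\beta\,|d_{ij}^2-d_{ik}^2|=\beta\,(d_{ij}+d_{ik})\,|d_{ij}-d_{ik}|\le t.
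$$

Replacing $j$ by $k$ thus multiplies the numerator and the denominator of (2.3) by factors in $[e^{-t},e^t]$. So $W_{ik}\ge e^{-2t}W_{ij}\ge(1-2t)W_{ij}$, and

$$
\|W_{:j}-W_{:k}\|_1=2\sum_i(W_{ij}-W_{ik})_+\le4t=8\beta R\,d_{jk}.
$$

Theorem 3.1, applied to the current features with $w=W_{:j}$ and $w'=W_{:k}$, now gives

$$
d\big(S_j^{(p+1)},S_k^{(p+1)}\big)\le4R\cdot8\beta R\,d_{jk}=32\beta R^2d_{jk}.
$$

This is (4.1). ∎

## D TWO COMPLEMENTS

**Existence of the Mean.** Invariant means exist whenever every $S_i$ has reach at least $100R$. If $R=0$, take $v_1$. Otherwise, choose a minimizing sequence for $\varphi_w$ with values at most $R^2$. Each term is within $2R$ of every $S_i$. After a transformation, its nearest point on $S_1$ is $v_1$, and its nearest point on $S_i$ then lies in the compact set $K_i=S_i\cap\bar B(v_1,4R)$. So $\inf\varphi_w$ equals the minimum of $\sum_iw_i\|x_i-\sum_lw_lx_l\|^2$ over $K_1\times\dots\times K_n$, which is attained.

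**Scope of the Reach Hypothesis.** If $v_2\ne0$, the orbits of the combinations $(1-\eta)v_1+\eta\,hv_2$, with $\eta\in[0,1]$ and $h\in\mathbb T$ unrestricted, have no common positive lower bound on their reach.

Suppose $\rho\in(0,\infty)$ were such a bound, and fix $\eta\in(0,1)$ with $\eta(\|v_1\|+\|v_2\|)\le\rho/4$. Let $\mu_b$ be the combination in which $h$ is translation by $b$. Its nearest point $x_b$ on $S_1$ lies in the compact set $S_1\cap\bar B(v_1,\rho/2)$. Let $g_b$ be rotation about the origin by the angle $|b|^{-1/2}$. As $|b|\to\infty$, this rotation tends to the identity while $|g_bb-b|\to\infty$. Hence

$$
\|g_bx_b-x_b\|\to0,\qquad\|g_b\mu_b-\mu_b\|\to\sqrt2\,\eta\,\|v_2\|.
$$

But Lemma A.1, applied to $(x_b,g_bx_b)$ projected onto $S_{\mu_b}$, gives $\frac34\|g_b\mu_b-\mu_b\|\le\|g_bx_b-x_b\|$. This is a contradiction.

The weaker hypotheses of Theorems 3.1 and 4.1 do not involve such distant combinations. For a simple example, let $S_v$ have reach $r>0$, and take $v_i=a_ig_iv$ with $g_i\in\mathbb T$ and $a_i\ge1$. Then $\varphi_w(\mu)$ differs by a constant from $d(\mu,S_{\bar av})^2$, where $\bar a=\sum_iw_ia_i$. Every iterate therefore has an orbit of reach at least $r$, and the diameter never increases. If $R\le r/100$, the weaker hypotheses hold at every step.
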